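# ALMOST SURE RATES AND THE LIMITS OF ADAPTIVE ESTIMATION IN EQUIDISTANT REGRESSION BELOW SMOOTHNESS 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $L_2$-smoothness $\beta<1/2$ is observed with noise on the grids $u+i/n$, with one random shift $u$ for all $n$. For functions in $L_p$, $2\le p\le\infty$, we find the best exponent of almost sure $L_2$ convergence among all estimators. The classical rate is attainable for bounded functions if and only if $\beta>1/6$, and for square integrable functions if and only if $\beta>1/4$. When $p$ is known, one nonlinear estimator attains the best exponent for all $\beta$. No estimator adapts to $\beta$ and $p$ together.

## 1. Introduction.

In (Ostrovsky, Sirota, 2004) the number of harmonics of a projection estimator is chosen by minimizing the energy of the empirical Fourier coefficients between $N$ and $2N$. The limit theorems there are stated with probability one. In equidistant regression the authors require smoothness $\beta>1/2$. By analogy with (Lepski, 1990), they suggest that optimal adaptive estimators do not exist for $\beta<1/2$.

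On the fixed grid $i/n$ there is no uniformly consistent estimator at all in that range; the obstruction is familiar from (Brown, Low, 1996). But it depends on the exact position of the grid. A random shift, as in (Cranley, Patterson, 1976), restores the classical mean square rate for every $\beta>0$. For recent uses of shifted grids in recovery problems, see (Cai, Dick, Goda, 2025) and (Alberti et al., 2026).

We therefore ask the question in the mode of convergence used by Ostrovsky and Sirota. *For almost every position of the grid, how well can a function be estimated at all large sample sizes, and can this be done adaptively?*

For a single Fourier coefficient this is the problem of almost everywhere convergence of Riemann sums (Jessen, 1934), surveyed in (Ruch, Weber, 2006). These sums can diverge (Marcinkiewicz, Zygmund, 1937), even for bounded functions (Rudin, 1964), but any positive smoothness makes them converge (Marcinkiewicz, Salem, 1940). We must control a polynomially growing number of coefficients at once, and the classical bounds then give the wrong exponents.

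**We determine the best almost sure exponent over all estimators. For bounded functions, including Riemann integrable ones, the critical smoothness is $1/6$ rather than $1/2$. Adaptation to smoothness is possible on both sides of the critical value, but joint adaptation to smoothness and integrability is impossible.**

We know of no earlier determination of these rates. Our maximal inequality starts from the Kolmogorov–Seliverstov linearization (Zygmund, 1959, Ch. XIII). Our estimator uses block thresholding (Efroimovich, 1985), (Cai, 1999), but it also discards blocks that are too large.

## 2. Problem statement. Notation. Conditions.

Functions have period one, and $\|\cdot\|$ is the norm of $L_2[0,1]$. Put $e(t)=e^{2\pi it}$, and let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. In terms of the Fourier coefficients $c_k(f)$, set
$$P_Nf=\sum_{|k|\le N}c_k(f)e(k\,\cdot),\qquad \rho(f,N)=\|f-P_Nf\|^2 .$$
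For $0<\beta<1/2$ and $2\le p\le\infty$, let $K_p(\beta)$ be the space of real functions with finite norm
$$\|f\|_{p,\beta}=\|f\|_p+\sup_{N\ge1}N^\beta\rho(f,N)^{1/2}.$$

**R. The regression problem.** The $n$-th sample is
$$y_i=f(x_i)+\xi_{i,n},\qquad x_i=u+i/n,\qquad i=1,\dots,n .$$
The shift $u$ is uniform on $[0,1]$, independent of the errors, and the same for all $n$. For each $n$ the errors are independent $N(0,\sigma^2)$ with $\sigma>0$. Their dependence for different $n$ is arbitrary. An estimator $\hat f_n$ is any measurable function of $u$ and the $n$-th sample. Probabilities refer to both $u$ and the errors.

We say that $(\hat f_n)$ *has exponent $r$ on $K_p(\beta)$* if, for all $R,\varepsilon>0$,
$$\lim_{n_0\to\infty}\ \sup_{\|f\|_{p,\beta}\le R}\mathbf P\big(\|\hat f_n-f\|^2>n^{-r+\varepsilon}\ \text{for some }n\ge n_0\big)=0 .$$
This is almost sure convergence, uniformly on balls.

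Throughout, we write
$$s=2\beta,\qquad \theta=\max\Big(s,1-\frac2p\Big),\qquad \nu=\frac{2\theta}{2\theta+1-s},\qquad r(\beta,p)=s\min\Big(\nu,\frac1{1+s}\Big). \tag{1}$$
For fixed $p$, the function $\nu=\nu(s)$ is increasing and tends to $1$ as $s\to1$. The inequality $\nu>1/(1+s)$ is equivalent to
$$\beta>\beta_p:=\min\Big(\frac14,\frac p{6p-8}\Big),\qquad \beta_\infty=\frac16 .$$
Above $\beta_p$ the exponent (1) is the classical $2\beta/(2\beta+1)$. Below it we have, for instance,
$$r(\beta,2)=\frac{8\beta^2}{2\beta+1}\quad(\beta\le1/4),\qquad r(\beta,\infty)=\frac{4\beta}{3-2\beta}\quad(\beta\le1/6).$$

For a set $I$ of frequencies define the discrete Fourier sum
$$S^I_{n,u}y=\sum_{k\in I}\Big(\frac1n\sum_{i=1}^ny_ie(-kx_i)\Big)e(k\,\cdot).$$
We write $S^N_{n,u}$ when $I=[-N,N]$. Applied to a function $g$, these operators act on its values $g(x_i)$. Let $R_ng(u)=n^{-1}\sum_ig(x_i)$. The $k$-th coefficient of $S^N_{n,u}g$ is
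$$R_n\big(g\,e(-k\,\cdot)\big)(u)=\sum_{l\in\mathbb Z}c_{k+ln}(g)\,e(lnu), \tag{2}$$
with convergence in $L_2(du)$. Constants $C$ may depend on $\beta,p,\sigma,R,\varepsilon$.

**Example 1.** The functions $\min(1,L\langle nt\rangle)$ vanish on the grid $i/n$. As $L\to\infty$, their $L_2$ and $K_\infty(\beta)$ norms both tend to $1$. So uniform consistency is impossible when $u=0$.

**Example 2.** For $N<n/2$, formula (2) gives
$$\int_0^1\|S^N_{n,u}f-P_Nf\|^2du\le\rho(f,\lfloor n/2\rfloor).$$
So with a random shift the mean square rate is classical. The thresholds $\beta_p$ come from exceptional sample sizes, which depend on $u$.

## 3. Formulation of the main results.

**Theorem R.1.** *Fix $p\in[2,\infty]$.*

*(a) There is an estimator, not depending on $\beta$ or $\sigma$, that has exponent $r(\beta,p)$ on $K_p(\beta)$ for every $\beta\in(0,1/2)$.*

*(b) If $\beta>\beta_p$, there is an estimator with $\|\hat f_n-f\|^2=O(n^{-2\beta/(2\beta+1)})$ a.s. for every $f\in K_p(\beta)$.*

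The matching lower bounds hold even for a single function.

**Theorem R.2.** *Let $(\hat f_n)$ be any estimator.*

*(a) For every $f_0\in K_p(\beta)$ there is $f$, arbitrarily close to $f_0$ in $K_p(\beta)$ and satisfying $\rho(f-f_0,N)=o(N^{-s})$, such that*
$$\limsup_{n\to\infty}\ n^{s\nu}(\log n)^2\,\|\hat f_n-f\|^2=\infty\quad\text{a.s.}$$
*For $p=2$ and $p=\infty$ the logarithmic factor can be omitted. For $p=\infty$ the function $f-f_0$ is continuous.*

*(b) There is a continuous $f\in K_\infty(\beta)$ with $\liminf_n n^{s/(1+s)}\|\hat f_n-f\|^2>0$ a.s.*

Thus $r(\beta,p)$ is the best exponent. For $p=2,\infty$ the classical rate is attainable exactly when $\beta>\beta_p$.

**Theorem R.3.** *Let $2<p<\infty$, $\beta\le\beta_p$, and*
$$\max(2\beta,\,1-3/p)<2\beta'<1-2/p .$$
*No estimator has both exponent $r(\beta,p)$ on $K_p(\beta)$ and exponent $r(\beta',2)$ on $K_2(\beta')$.*

The upper bounds rest on a maximal inequality. For integers $1\le N<Q/2$ put
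$$\mathcal T(g)=\Big(\int_0^1\max_{Q\le n<2Q}\|S^N_{n,u}g\|\,du\Big)^2 .$$

**Theorem M.** *Let $g$ be a trigonometric polynomial of degree at most $M$, where $M\ge Q$. For every $\varepsilon>0$, $\mathcal T(g)$ is at most $C_\varepsilon M^\varepsilon$ times each of the five quantities*
$$\frac MQ\|g\|^2,\qquad N\|g\|^2,\qquad \|g\|_\infty\|g\|, \tag{3}$$
$$\Big(\sqrt N+\frac{MN}{Q^2}\Big)\|g\|^2,\qquad \|g\|_\infty^{2/3}\|g\|^{4/3}+\frac{MN}{Q^2}\|g\|^2 . \tag{4}$$

The bounds (3) follow from classical arguments. The new part is (4).

## 4. Auxiliary results.

We use the following known facts.

**A. Smoothness** (DeVore, Lorentz, 1993, Ch. 7). For $0<\beta<1$, the norm $\|f\|_{2,\beta}$ is equivalent to $\|f\|+\sup_{t>0}t^{-\beta}\|f(\cdot+t)-f\|$.

**B. Gaussian concentration** (Boucheron, Lugosi, Massart, 2013). Let $Z\ge0$ be an $n^{-1/2}$-Lipschitz function of $n\ge3$ independent $N(0,\sigma^2)$ variables. The Gaussian concentration and Poincaré inequalities give
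$$\mathbf P\Big(\big|Z-(\mathbf EZ^2)^{1/2}\big|>4\sigma\sqrt{(\log n)/n}\Big)\le2n^{-4}. \tag{5}$$
Suppose the elements of $I$ are distinct modulo $n$, and $\chi$ is 1-Lipschitz. By the discrete Bessel inequality, (5) applies, given $u$, to $\|S^I_{n,u}y\|$. It also applies to the norm of
$$z=S^I_{n,u}\big(\chi(y)-\mathbf E[\chi(y)\mid u]\big),$$
and $\mathbf E[\|z\|^2\mid u]\le\sigma^2|I|/n$.

**C. Diophantine approximation** (Duffin, Schaeffer, 1941). Let $\varphi$ be Euler's function. Suppose that $0\le a_n\le1/2$, $\sum a_n=\infty$, and
$$\limsup_{X\to\infty}\ \sum_{n\le X}a_n\frac{\varphi(n)}n\Big/\sum_{n\le X}a_n>0 .$$
Then for almost every $u$ we have $\langle nu\rangle<a_n$ infinitely often.

We also use $\sum_{n\le X}\varphi(n)/n=6X/\pi^2+O(\log X)$, and the fact that an integer $k\ge1$ has $O_\varepsilon(k^\varepsilon)$ divisors.

## 5. Proofs.

Let $F_L(x)=\sum_l\kappa(l)e(lx)$, with $\kappa(l)=(1-|l|/L)_+$, be the Fejér kernel.

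**Lemma 1.** *Let $1\le N<Q/2$ and $\Lambda\ge1$. Let an integer $n(u)\in[Q,2Q)$ and a trigonometric polynomial $\psi_u$ of degree at most $N$ depend measurably on $u$. Assume $\|\psi_u\|\le1$ and $\|\psi_u\|_\infty\le\Lambda$. Then the function*
$$H_L(t)=\int_0^1\psi_u(t)\,F_L\big(n(u)(t-u)\big)\,du$$
*satisfies $\|H_L\|^2\le C_\varepsilon(LQ)^\varepsilon\Lambda+16LN/Q$.*

**Proof.** Let $Y_n=\{u:n(u)=n\}$ have measure $\mu_n$, and discard the $n$ with $\mu_n=0$. Let $D$ be the largest number of divisors of a positive integer not exceeding $2LQ$. Put
$$\alpha_n(l)=\int_{Y_n}e(lnu)\,du,\qquad A_n(a)=\frac1{\mu_n}\sum_{0<|j|\le L/a}|\alpha_n(ja)|^2 .$$
Bessel's inequality gives
$$\sum_l|\alpha_n(l)|^2\le\mu_n,\qquad \sum_{a\ge1}A_n(a)\le D. \tag{6}$$

We have $\|H_L\|^2=\sum_{n,m}J(n,m)$, where
$$J(n,m)=\int_{Y_n}\int_{Y_m}\int_0^1\psi_u(t)\overline{\psi_v(t)}\sum_{l,l'}\kappa(l)\kappa(l')\,e\big(ln(t-u)-l'm(t-v)\big)\,dt\,dv\,du .$$
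Since $\psi_u\overline{\psi_v}$ has degree at most $2N$, only the pairs in
$$\Gamma=\{(l,l')\in\mathbb Z^2:\ |l|,|l'|\le L,\ |ln-l'm|\le2N\}$$
contribute. These are the lattice points of a symmetric convex set of area at most $8LN/Q$. We split the pairs $(n,m)$ into three cases.

*Case 1: $\Gamma=\{0\}$, or $\Gamma$ is not contained in a line.* By Pick's formula, $|\Gamma|\le16LN/Q+2$. Also $|J(n,m)|\le|\Gamma|\mu_n\mu_m$. The total contribution is at most $16LN/Q+2$.

In the remaining cases $\Gamma\subset\mathbb Z\cdot(a,b)$ for a primitive vector $(a,b)\in\Gamma$, determined by $(n,m)$. Since $2N<Q$, we may take $1\le a,b\le L$. Put
$$w=an-bm,\qquad G(x)=\sum_j\kappa(ja)\kappa(jb)e(jx).$$
The coefficient sequence of $G$ is a product of two positive definite sequences, so $G\ge0$. Summing over the whole line $\mathbb Z\cdot(a,b)$ gives
$$|J(n,m)|\le\int_{Y_n}\int_{Y_m}\int_0^1|\psi_u(t)\psi_v(t)|\,G(wt-anu+bmv)\,dt\,dv\,du. \tag{7}$$

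*Case 2: $w=0$.* The kernel in (7) does not depend on $t$. Hence
$$|J(n,m)|\le\mu_n\mu_m+\sum_{0<|j|\le L/\max(a,b)}|\alpha_n(ja)\alpha_m(jb)| .$$
Group the terms by $k=jan=jbm$. By (6), the total contribution is at most
$$1+\sum_{0<|k|\le2LQ}\Big(\sum_{n\mid k}|\alpha_n(k/n)|\Big)^2\le1+D .$$

*Case 3: $w\ne0$.* Interchanging $n$ and $m$ interchanges $a$ and $b$ and preserves $|J|$. At the cost of a factor $2$, we may therefore keep only the pairs with
$$A_m(b)\le A_n(a). \tag{8}$$
Fix $n$. Sums over $m$ below run over these pairs, with $a,b,w,G$ depending on $m$. Using $|\psi_v|\le\Lambda$ and $\|\psi_u\|\le1$ in (7), we get
$$\sum_m|J(n,m)|\le\Lambda\int_{Y_n}\|W_u\|\,du,\qquad W_u(t)=\sum_m\int_{Y_m}G(wt-anu+bmv)\,dv .$$
Since $w\ne0$, the constant term of $W_u$ is $\sum_m\mu_m\le1$. For $k\ne0$,
$$|c_k(W_u)|\le\sum_{(m,j)\in\Pi_k}|\alpha_m(jb)| ,$$
where $\Pi_k$ consists of the pairs $(m,j)$ with $jw=k$, $|j|\le L/\max(a,b)$ and $\alpha_m(jb)\ne0$. For such pairs $|k|\le2LQ$, and $A_n(a)>0$ by (8).

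At most $2D^2$ elements of $\Pi_k$ have a given value of $a$. Indeed, $j$ divides $k$, and then $m$ divides the positive integer $an-k/j=bm\le2LQ$. By (6), it follows that $\sum_{\Pi_k}A_n(a)\le2D^3$. The Cauchy–Schwarz inequality now gives
$$|c_k(W_u)|^2\le2D^3\sum_{(m,j)\in\Pi_k}\frac{|\alpha_m(jb)|^2}{A_n(a)} .$$
The sets $\Pi_k$ are disjoint. Summing over $k$ and using (8), we obtain
$$\|W_u\|^2\le1+2D^3\sum_m\mu_m\le1+2D^3 .$$
So Case 3 contributes at most $2\Lambda(1+2D^3)^{1/2}$. The divisor bound completes the proof. ∎

**Proof of Theorem M.** Each sum in (2) has at most $3M/Q$ nonzero terms, and different $|k|\le N$ involve different frequencies. Cauchy–Schwarz gives the first bound in (3).

For a polynomial $h$ of degree at most $2M$,
$$\int_0^1\max_n|R_nh|^2du\le2|c_0(h)|^2+2\sum_n\sum_{l\ne0}|c_{ln}(h)|^2\le CM^\varepsilon\|h\|^2 .$$
Taking $h=g\,e(-k\,\cdot)$ and summing over $k$ gives the second bound. The third follows with $h=|g|^2$, because $\|S^N_{n,u}g\|^2\le R_n(|g|^2)(u)$.

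To prove (4), let $n(u)$ be the least $n$ attaining the maximum, and put $\tilde g_u=S^N_{n(u),u}g$. Fix $\lambda\ge0$. Set $\psi_u=\tilde g_u/\|\tilde g_u\|$ if $\|\tilde g_u\|>\lambda$, and $\psi_u=0$ otherwise. Then
$$\|\tilde g_u\|\le\lambda+R_{n(u)}(g\overline{\psi_u})(u).$$
Let $L=\lceil2M/Q\rceil$. The Fourier coefficients of $2F_{2L}-F_L$ equal $1$ on $[-L,L]$, and $g\overline{\psi_u}$ has degree at most $2M$. Therefore
$$R_n(g\overline{\psi_u})(u)=\int_0^1g(t)\overline{\psi_u(t)}\,(2F_{2L}-F_L)\big(n(t-u)\big)\,dt .$$
Integrating in $u$ and applying Lemma 1, we get
$$\mathcal T(g)^{1/2}\le\lambda+\|g\|\,\|2H_{2L}-H_L\|\le\lambda+CM^\varepsilon\big(\Lambda+MN/Q^2\big)^{1/2}\|g\| .$$

The choice $\lambda=0$, $\Lambda=\sqrt{2N+1}$ gives the first bound in (4).

The Dirichlet kernel is bounded by $\min(2N+1,1/(2\langle t\rangle))$, so $\|\tilde g_u\|_\infty\le C\|g\|_\infty\log Q$. Hence we may also take $\Lambda=C\|g\|_\infty(\log Q)/\lambda$. With $\lambda=\|g\|_\infty^{1/3}\|g\|^{2/3}$ this gives the second bound. ∎

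Until the end of the proof of Theorem R.1, let $Q=2^q\le n<2Q$ with $q$ large, and put
$$N=\lfloor Q^\nu\rfloor,\qquad \Delta=Q^{-s\nu},\qquad h_*=Q^{s(1-\theta)/(2\theta+1-s)} .$$
Comparing exponents shows that
$$h_*^{2-2s}Q^{-2s}=\Delta^{3-s},\qquad\text{and}\qquad h_*^{2-p}=\Delta\ \text{ if }\theta>s,\ p<\infty. \tag{9}$$

**Lemma 2.** *Let $\|g\|_{2,\beta}\le R$. If $\theta>s$, assume also that $\|g\|_\infty\le qh_*$. Then, outside a set of $u$ of measure at most $CQ^{-\varepsilon/4}$,*
$$\max_{Q\le n<2Q}\|S^N_{n,u}g-P_Ng\|^2\le Q^\varepsilon\Delta .$$

**Proof.** Let $g_M=P_Mg-P_{M/2}g$ for $M=Q,2Q,4Q,\dots$. Then
$$\|g_M\|^2\le CM^{-s},\qquad \|g_M\|_\infty\le C\|g\|_\infty\log M .$$
Since $\sum_M\|g_M\|<\infty$, the series $\sum_Mg_M$ converges almost everywhere. By (2), $S^N_{n,u}P_{Q/2}g=P_Ng$. So for almost every $u$,
$$S^N_{n,u}g-P_Ng=\sum_MS^N_{n,u}g_M .$$

Let $\eta>0$ be small. If $\theta=s$, Theorem M bounds $\mathcal T(g_M)$ by $CM^\eta$ times
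$$\min\Big(\frac{M^{1-s}}Q,\ \sqrt N M^{-s}\Big)+\min\Big(\frac{M^{1-s}N}{Q^2},\ NM^{-s}\Big).$$
Bound each minimum by the weighted geometric mean in which $M$ cancels. The result is
$$Q^{-s}N^{(1-s)/2}+NQ^{-2s}\le2\Delta .$$

If $\theta>s$, the corresponding expression is
$$\min\Big(\frac{M^{1-s}}Q,\ h_*^{2/3}M^{-2s/3}\Big)+\min\Big(\frac{M^{1-s}N}{Q^2},\ h_*M^{-s/2}\Big).$$
In the same way, using (9) and $N^s\le1/\Delta$, it is at most
$$(h_*^{2-2s}Q^{-2s})^{1/(3-s)}+(N^sh_*^{2-2s}Q^{-2s})^{1/(2-s)}\le2\Delta .$$

Use these bounds for $M\le Q^{8/s}$. For larger $M$, (3) gives $\mathcal T(g_M)\le CQM^{\eta-s/2}\le CQ^{-1}M^{-s/8}$. With $\eta$ small enough,
$$\sum_M\mathcal T(g_M)^{1/2}\le CQ^{\varepsilon/4}\Delta^{1/2}.$$
Markov's inequality finishes the proof. ∎

**Proof of Theorem R.1.** Let $\|f\|_{p,\beta}\le R$ and $\xi\sim N(0,\sigma^2)$. For a 1-Lipschitz $\chi$ with $\chi(0)=0$, put $f^\chi(t)=\mathbf E\chi(f(t)+\xi)$. Then $\mathbf E[\chi(y_i)\mid u]=f^\chi(x_i)$, and $\|f^\chi\|_{2,\beta}\le C$ by Fact A. Moreover,
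$$\int_0^1\mathbf E\,(|f(t)+\xi|-h)_+^2\,dt\le\begin{cases}Ch^{2-p},&p<\infty,\\ Ce^{-h^2/C},&p=\infty.\end{cases} \tag{10}$$
Write $T_h(x)=\max(-h,\min(x,h))$.

*Part (b).* Let $\chi$ be the identity if $\theta=s$, and $\chi=T_{qh_*}$ otherwise. Take
$$\hat f_n=S^m_{n,u}\chi(y),\qquad m=\lfloor Q^{1/(1+s)}\rfloor\le N .$$
The error has four parts:

- the clipping bias, with $\|f^\chi-f\|^2\le C\Delta$ by (9) and (10);
- the truncation error, with $\rho(f^\chi,m)\le Cm^{-s}$;
- the aliasing error, whose square is at most $Q^\varepsilon\Delta$ by Lemma 2;
- the noise, whose square is at most $Cm/Q$ by (5).

By the Borel–Cantelli lemma, the last two bounds hold a.s. for all large $n$. Since $s\nu>s/(1+s)$, part (b) follows.

*Part (a).* We split the data by both amplitude and frequency. For $h\in\{1,2,4,\dots,Q\}$ put
$$\chi_1=T_1,\qquad \chi_h=T_h-T_{h/2}\ \ (1<h<Q),\qquad \chi_Q(x)=x-T_{Q/2}(x).$$
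These functions are 1-Lipschitz and sum to the identity. Let $I_0=\{0\}$ and $I_j=\{k:2^{j-1}\le|k|<2^j\}$ for $1\le j<q$. Define
$$s_j=\inf\{t\in(0,1):2^j\le Q^{\nu(t)}\},\qquad \ell_j=\frac{q^22^j}Q,\qquad U_{hj}=q\min\big\{2^{-js_j},(q/h)^{p-2}\big\}.$$
For $p=\infty$ the last power means its limit as $p\to\infty$. The estimator is
$$\hat f_n=\sum_{h,j}\hat f_{hj}\,\mathbf 1\{\ell_j<\|\hat f_{hj}\|^2\le U_{hj}\},\qquad \hat f_{hj}=S^{I_j}_{n,u}\chi_h(y).$$

Write $\hat f_{hj}=g_{hj}+d_{hj}+z_{hj}$. Here $g_{hj}$ is the projection of $f^{\chi_h}$ on the frequencies $I_j$, $d_{hj}$ is the aliasing error, and $z_{hj}$ is the centered noise. We have $\|g_{hj}\|^2\le C2^{-js}$. For $p<\infty$, (10) also gives $\|g_{hj}\|^2\le Ch^{2-p}$. Let $e_{hj}$ be the squared distance from $g_{hj}$ to the corresponding term of $\hat f_n$.

Call $(h,j)$ *safe* if $2^j\le Q^\nu$ and either $\theta=s$ or $h\le qh_*$.

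Suppose first that the pair is unsafe. If $2^j>Q^\nu$, then $s_j\ge s$. Otherwise $\theta>s$ and $h>qh_*$, and we use (9) and (10). In both cases $U_{hj}\le q\Delta$ and $\|g_{hj}\|^2\le C\Delta$. Hence $e_{hj}\le Cq\Delta$, whatever the data.

For a safe pair, $s_j\le s$, so $\|g_{hj}\|^2\le U_{hj}/4$ for large $q$. By Lemma 2 and (5),
$$\|d_{hj}\|^2\le Q^\varepsilon\Delta,\qquad \|z_{hj}\|^2\le\ell_j/16$$
for all safe pairs and all $n\in[Q,2Q)$, except with probability at most $Cq^2(Q^{-\varepsilon/4}+Q^{-3})$. Dropping the indices, there are three possibilities.

- The block is kept. Then $\sqrt e\le\|d\|+\sqrt\ell/4$ and $\tfrac34\sqrt\ell\le\|g\|+\|d\|$.
- Its energy is at most $\ell$. Then $\sqrt e=\|g\|\le\tfrac54\sqrt\ell+\|d\|$.
- Its energy exceeds both $\ell$ and $U$. Then $\|g\|\le\|\hat f_{hj}\|/2$ and $\|z\|\le\|\hat f_{hj}\|/4$, so $\sqrt e=\|g\|\le2\|d\|$.

In every case,
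$$e_{hj}\le C\|d_{hj}\|^2+C\min(\ell_j,\|g_{hj}\|^2)\le CQ^\varepsilon\Delta+Cq^2Q^{-s/(1+s)} .$$
There are $O(q^2)$ pairs, and the omitted frequencies of $f$ have energy $O(Q^{-s})$. The triangle inequality gives $\|\hat f_n-f\|^2\le CQ^{-r(\beta,p)+2\varepsilon}$. The exceptional probabilities are summable in $q$, uniformly in $f$. ∎

For the lower bounds we construct a bump and a comb that many grids cannot distinguish.

**Lemma 3.** *Let $s\le\theta\le1$ be arbitrary, and put $\nu=2\theta/(2\theta+1-s)$. For integers $1\le V\le L$ with $L$ large, set*
$$\omega=\frac1{VL},\qquad Q=\big\lceil(L^{1-s}\omega^{-\theta})^{1/s}\big\rceil,\qquad \eta=\frac1{QL}.$$
*There are Lipschitz functions $0\le\Psi\le\Phi\le\omega^{(\theta-1)/2}$, supported in $[\omega/2,\omega]$, with the following properties.*

1. *If $Q\le n\le Q+V$ and $\langle nu\rangle\le3/L$, then $\Phi=\Psi$ on the grid $u+i/n$.*
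2. *The support of $\Psi$ has measure at most $C\omega/L$, and*
$$\|\Phi-\Psi\|^2\asymp\omega^\theta\asymp(L/V)^{\nu(1-s)/2}Q^{-s\nu}.$$
3. *For all $N\ge1$,*
$$\rho(\Phi,N)\le C\omega^\theta\min\big(1,(N\omega)^{-2}\big),\qquad \rho(\Psi,N)\le C\eta^s\min\big(1,(N\eta)^{-2}\big).$$

**Proof.** Let $\Phi$ be the symmetric tent on $[\omega/2,\omega]$ of height $\omega^{(\theta-1)/2}$, and put
$$\Psi(t)=\Phi(t)\min\big(1,(2-L\langle Qt\rangle/4)_+\big).$$
A grid point $t\in[0,\omega]$ satisfies $nt\equiv nu\pmod1$. Under the assumptions of property 1, $\langle Qt\rangle\le3/L+V\omega=4/L$, so $\Psi(t)=\Phi(t)$.

The function $\Psi$ vanishes where $\langle Qt\rangle\ge8/L$, and $Q\omega\ge1$. This gives the bound on its support. Hence $\|\Psi\|^2\le C\omega^\theta/L\le C\eta^s$, whereas $\|\Phi\|^2\asymp\omega^\theta$. Substituting $L=(L/V)^{1/2}\omega^{-1/2}$ in the definition of $Q$ completes property 2.

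Finally, $\|\Phi'\|^2\le C\omega^{\theta-2}$ and $\|\Psi'\|^2\le C\eta^{s-2}$. Property 3 follows from $\rho(g,N)\le\min(\|g\|^2,N^{-2}\|g'\|^2)$. ∎

**Proof of Theorem R.2.** *Part (a).* Apply Lemma 3 with $\theta$ from (1), $V_j=2^j$ and $L_j=j2^j$. The supports of the $\Phi_j$ are disjoint, and $\omega_j,\eta_j$ decrease geometrically. For large $j$ the intervals $[Q_j,Q_j+V_j)$ are also disjoint.

Let $\delta_j=1/\log j$ if $p\in\{2,\infty\}$, and $\delta_j=1/j$ otherwise. Take independent $\lambda_j$, uniform on $[0,\delta_j]$, and put
$$f=f_0+\sum_{j\ge j_0}\lambda_j(\Phi_j-\Psi_j).$$
By property 3 and $\theta\ge s$,
$$N^\beta\rho(f-f_0,N)^{1/2}\le C\sum_{j\ge j_0}\delta_j\sum_{x\in\{N\omega_j,\,N\eta_j\}}\min(x^\beta,x^{\beta-1}).$$
This is at most $C\delta_{j_0}$, and it tends to zero as $N\to\infty$.

Since $\theta\ge1-2/p$, we have $\|\Phi_j\|_p\le1$. Also $\|\Phi_j\|^2\le\omega_j^\theta$. As the supports are disjoint, $\|f-f_0\|_p\to0$ when $j_0\to\infty$, for every $p$. For $p=\infty$ the series converges uniformly.

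Apply Fact C with $a_n=1/L_j$ on $[Q_j,Q_j+V_j)$ and $a_n=0$ elsewhere. Here $\sum a_n=\sum1/j=\infty$. Since $\log Q_j\asymp j=o(V_j)$, the average of $\varphi(n)/n$ on the $j$-th interval tends to $6/\pi^2$. So for almost every $u$ there are infinitely many $j$ for which $\Phi_j=\Psi_j$ on a grid of some size $n_j\in[Q_j,2Q_j)$.

Fix such $u$ and $j$, and condition on the errors and on all the other $\lambda_i$. Then $\hat f_{n_j}$ does not depend on $\lambda_j$. The inequality
$$\|\hat f_{n_j}-f\|\le\frac{\delta_j}{\log j}\|\Phi_j-\Psi_j\|$$
confines $\lambda_j$ to an interval of length at most $2\delta_j/\log j$. Its probability is therefore at most $2/\log j$, which tends to zero. So with probability one it fails for infinitely many of these $j$. For them, property 2 gives
$$n_j^{s\nu}\|\hat f_{n_j}-f\|^2\ge C^{-1}\delta_j^2\,j^{\nu(1-s)/2}(\log j)^{-2}.$$
Since $\log n_j\asymp j$, the assertion holds for the random $f$. Fubini's theorem supplies a deterministic one.

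*Part (b).* Take independent standard normal $\zeta_k$, and put
$$f(t)=\sum_{k\ge1}k^{-(1+s)/2}\zeta_k\sqrt2\cos2\pi kt. \tag{11}$$
This series converges uniformly a.s. (Kahane, 1985). By the law of large numbers and partial summation, $\rho(f,N)\sim N^{-s}/s$ a.s.

Let $m=\lfloor n^{1/(1+s)}\rfloor$, so that $4m<n$ for large $n$. The functions $\sqrt2\cos2\pi kt$ with $m<k\le2m$ are then orthonormal on the grid. Condition on $u$, the $n$-th sample and the remaining $\zeta_k$. The coefficients of these $m$ functions are conditionally independent and normal, with variances $(k^{1+s}+n/\sigma^2)^{-1}\ge c/n$.

A centered Gaussian measure gives a translated ball no more mass than the centered ball (Anderson, 1955). Hence
$$\mathbf P\big(\|\hat f_n-f\|^2\le cm/(2n)\big)\le\mathbf P(\chi^2_m\le m/2)\le e^{-m/16}.$$
The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

**Proof of Theorem R.3.** Put $s'=2\beta'$. Apply Lemma 3 with $V=L$ and with $s'$ in place of $\theta$, so that $\omega=L^{-2}$.

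As $L\to\infty$, the function $\Phi$ stays bounded in $K_2(\beta')$ by property 3. The function $\Psi$ stays bounded in $K_p(\beta)$, by property 3 and
$$\|\Psi\|_p^p\le C\omega^{p(s'-1)/2+3/2}\le C .$$
By property 2,
$$\|\Phi-\Psi\|^2\asymp Q^{-r_0},\qquad r_0=\frac{2ss'}{2s'+1-s}.$$
The expression for $r_0$ increases strictly in both $s$ and $s'$. Since $s<s'<1-2/p$ and $\beta\le\beta_p$,
$$r_0<r(\beta,p)\le\frac s{1+s}<\frac{s'}{1+s'},\qquad r_0<\frac{2s'^2}{1+s'} .$$
Thus $r_0$ is smaller than both $r(\beta,p)$ and $r(\beta',2)$.

By Dirichlet's theorem, every $u$ has coprime integers $a,d$ with $1\le d\le L$ and $|du-a|\le1/L$. The shifts that admit such a pair with $d\le L/4$ have measure at most $1/2$. For any other $u$, some $0\le k<d$ satisfies
$$\langle(Q+k)u\rangle\le\frac1{2d}+\frac1L\le\frac3L .$$

For $n=Q+k<2Q$, the functions $\Phi$ and $\Psi$ then produce the same sample. The estimate is at distance at least $\|\Phi-\Psi\|/2$ from one of them. So for one of these two functions, with probability at least $1/4$, the squared error exceeds $C^{-1}n^{-r_0}$ for some $n\ge Q$. Letting $L\to\infty$ shows that the two exponents cannot both hold. ∎

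## 6. Adaptive confidence intervals.

Above the thresholds $1/6$ and $1/4$, the Ostrovsky–Sirota rule itself works on regular functions. Grouping sines and cosines in pairs, define
$$\tau(n,N)=\|S^{2N}_{n,u}y-S^N_{n,u}y\|^2,\qquad \tau^*(n)=\min_{1\le N\le n/6}\tau(n,N).$$
Let $N(n)$ be a minimizer, and put $\tilde f_n=S^{N(n)}_{n,u}y$.

**Theorem C.** *Let $\rho(f,N)\sim AN^{-2\beta}$ with $A>0$, and let $\rho(f,2N)<\rho(f,N)$ for all $N\ge1$. Assume that $1/4<\beta<1/2$, or that $f$ is bounded and $1/6<\beta<1/2$. Then a.s.*
$$\|\tilde f_n-f\|^2\asymp n^{-2\beta/(2\beta+1)},\qquad \frac{\|\tilde f_n-f\|^2}{\tau^*(n)}\to1+\frac1{(2\beta+1)(4^\beta-1)}<4 .$$
*In particular, the ball with center $\tilde f_n$ and radius $2\sqrt{\tau^*(n)}$ a.s. contains $f$ for all large $n$.*

**Proof.** Put $m=n^{1/(1+s)}$ and
$$B(n,N)=\rho(f,N)-\rho(f,2N)+2\sigma^2N/n .$$
Our assumptions give $B(n,N)\asymp N^{-s}+N/n$ for all $N\ge1$.

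Apply Lemma 2 to $f$ itself, with $p=2$ or $p=\infty$. Almost surely, the aliasing error on the frequencies $|k|\le2m\log n$ has squared norm $o(m/n)$. Together with (5), this gives
$$\max_{N\le m\log n}\big|\tau(n,N)/B(n,N)-1\big|\to0\quad\text{a.s.}$$
For larger $N$ we have $\mathbf E[\tau(n,N)\mid u]\ge2\sigma^2N/n$, whatever the aliasing. By (5), such $N$ are eventually not minimizers. Hence $N(n)\asymp m$.

For $N\sim xm$,
$$\frac nmB(n,N)\to(1-2^{-s})Ax^{-s}+2\sigma^2x ,$$
locally uniformly in $x>0$. The limit has a unique minimizer $x_0$, determined by $2\sigma^2x_0=s(1-2^{-s})Ax_0^{-s}$. Therefore $N(n)/m\to x_0$.

Apply (5) once more, to the noise on $[-N,N]$ for all $N\le n/6$. Almost surely,
$$\frac nm\tau^*(n)\to(1+s)(1-2^{-s})Ax_0^{-s},\qquad \frac nm\|\tilde f_n-f\|^2\to Ax_0^{-s}+2\sigma^2x_0 .$$
The ratio is the stated constant. It decreases in $\beta$ and is less than $3.9$ at $\beta=1/6$. ∎

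The lower thresholds for the rate in Theorem C are sharp, even under its regularity assumptions. To see this, apply Theorem R.2(a) with a typical path of (11) as $f_0$. A sufficiently small perturbation retains both conditions on $\rho$. Yet the classical rate fails for it when $\beta\le1/4$ with $p=2$, and when $\beta\le1/6$ with $p=\infty$.
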